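# When the Alphabet Stops Mattering: Tight Error Bounds for Differentially Private Episode Counting under Continual Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private continual release of the number of minimal occurrences of every episode of length at most $\ell$ in a stream of $T$ events from an alphabet of size $q$. Fichtenberger, Henzinger and Upadhyay gave an approximately private mechanism with error about $q^{(\ell-1)/2}/\epsilon$. We determine the optimal error for every fixed $\ell$, up to logarithmic factors. On episodes with at most $N\ge 1/\epsilon$ occurrences, it is
$$\frac1\epsilon\sqrt{\min\{q^{\ell-1},\ (\epsilon T)^{1-1/\ell},\ \epsilon N\}}.$$
The upper bound holds under pure differential privacy. The lower bound holds under approximate differential privacy, even for a single release. Thus the earlier bound is optimal until the alphabet has about $(\epsilon T)^{1/\ell}$ letters, and further letters cost only logarithmic factors. If a small relative error is allowed, the exponential dependence on $\ell$ disappears. Our general mechanism is not computationally efficient. For episodes of length two we reach the optimal $T^{1/4}$ dependence in polynomial time.

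## 1 Introduction

Many monitoring tasks depend on the order of events. An analyst may want to know how often one alarm is followed by a second and then a third, with unrelated events in between. Such a pattern is called an *episode*, and a standard measure of its frequency is its number of *minimal occurrences* [MTV97]. When each event belongs to a person and the counts are published as the stream grows, the natural requirement is differential privacy under continual observation [DNPR10, CSS11].

Fichtenberger, Henzinger and Upadhyay [FHU22] treated episode counting as an application of their factorization of the counting matrix. For $q$ letters and episodes of length at most $\ell$, they obtained $(\epsilon,\delta)$-differential privacy with error $\widetilde O(q^{(\ell-1)/2}/\epsilon)$. Their bound for contiguous substrings is polynomial in $\ell$ and $\log q$. The bound for episodes is exponentially larger, and it is vacuous once $q^{\ell-1}$ exceeds $T^2$. They gave no lower bound for episodes. This raises the following question:

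> *How does the error of private episode counting really depend on the size of the alphabet?*

**Our contributions.** We answer this question with upper and lower bounds that match, up to logarithmic factors, in the alphabet size, the stream length, the count and the privacy parameter. The bounds also show that pure differential privacy costs at most logarithmic factors more than approximate differential privacy for this problem.

**Organization.** The remainder of this section states the problem and the results, and explains the techniques. Section 2 collects preliminaries. Sections 3 and 4 prove the upper bounds, Section 5 gives applications, and Section 6 proves the lower bounds.

### 1.1 The Formal Problem

Let $U$ be an alphabet of $q\ge2$ letters, and let $\ell,T\ge2$. An *episode* is a nonempty word over $U$ of length at most $\ell$. We write $e\preceq u$ if $e$ is a subsequence of the word $u$, not necessarily a contiguous one.

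An interval $[i,j]$ is a *minimal occurrence* of $e$ in $u$ if $e\preceq u_i\cdots u_j$ and no proper subinterval has this property. Let $N_e(u)$ be the number of minimal occurrences. As in [FHU22], at most one of them ends at any position.

The input is a stream $s\in U^T$, fixed in advance. In round $t$ the mechanism reads $s_t$ and outputs, for every episode $e$, an estimate $a_{t,e}$ of
$$N_e(t):=N_e(s_1\cdots s_t).$$
Two streams are *neighboring* if they differ in one position. This is event-level privacy.

### 1.2 Our Results

**1. Upper bounds.** Our bounds are stated in terms of
$$\Phi(q,T,N):=\min\{q^{\ell-1},\ (\epsilon T)^{1-1/\ell},\ \epsilon N\}.$$
For a failure probability $\beta\in(0,1/3]$, put $\Lambda=\ln(qT/\beta)$.

**Theorem 1 (Upper bound).** *For $\epsilon\in(0,1]$ there is an $\epsilon$-differentially private mechanism under continual observation with the following guarantee. On every stream, with probability at least $1-\beta$, all rounds $t$ and all episodes $e$ satisfy*
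$$|a_{t,e}-N_e(t)|\le \frac{C\ell^2\Lambda^6}{\epsilon}\sqrt{1+\Phi\big(q,t,N_e(t)\big)},$$
*where $C$ is an absolute constant.*

For constant $\epsilon$, the error is at most about $T^{1/4}$ for pairs, $T^{1/3}$ for triples and $T^{3/8}$ for quadruples. In these bounds the alphabet enters only through $\log q$.

The mechanism samples from explicitly defined distributions, but we do not know how to sample from them efficiently. For pairs there is an efficient alternative, which uses the factorization of [FHU22] to compare arrival times.

**Theorem 2 (Pairs in polynomial time).** *Let $\ell=2$ and $\epsilon,\delta\in(0,1)$. There is an $(\epsilon,\delta)$-differentially private mechanism under continual observation that uses $\mathrm{poly}(q,T)$ arithmetic operations. With probability at least $1-\beta$, its error on all rounds and episodes is at most $T^{1/4}\epsilon^{-3/2}\,\mathrm{poly}(\Lambda,\ln(1/\delta))$.*

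**2. Lower bounds.** Each of the three terms of $\Phi$ is necessary.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/2$ and $\delta\le\epsilon/40$, and suppose that*
$$\mu:=\Phi\Big(\frac q{4\ell},\frac T{2\ell^2},N\Big)\ge1.$$
*Consider an $(\epsilon,\delta)$-differentially private mechanism that reads the whole stream before answering. Suppose that on every stream, with probability at least $2/3$, it has error at most $\alpha$ on all episodes with $N_e(T)\le N$. Then*
$$\alpha\ge\frac{\sqrt\mu}{136\,\ell\,\epsilon}.$$

The two bounds differ by a factor $\mathrm{poly}(\ell,\Lambda)$ and by the replacement of $q$ with $q/4\ell$. On long streams, Proposition 1 shows that $q/64$ can be used instead. So the error is exponential in $\ell$ even over a fixed alphabet.

| Method | Privacy | Additive error |
|---|---|---|
| Factorization mechanism [FHU22] | approximate | $q^{(\ell-1)/2}$ |
| Binary mechanism with Laplace noise [DNPR10, CSS11] | pure | $q^{\ell-1}$ |
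| Boosting for low-sensitivity queries [DRV10], run on dyadic intervals | approximate | $\sqrt T$ |
| Theorem 1 | pure | $\min\{q^{(\ell-1)/2},\,T^{1/2-1/(2\ell)},\,\sqrt N\}$ |
| Theorem 3 (lower bound) | approximate | $\min\{q^{(\ell-1)/2},\,T^{1/2-1/(2\ell)},\,\sqrt N\}$ |

*Table 1: Error for constant $\ell$ and $\epsilon$, without logarithmic factors. The second and third rows apply general tools to this problem.*

The closest earlier work is [FHU22], and we know of no later improvement of its polynomial dependence on $q$. Episodes of length one correspond to continual counting, for which tight lower bounds were recently proved [BDL26, HL26]. Private counting of contiguous substrings in document collections is studied in [BBGS24, GHW26]. A word has only quadratically many substrings, while it can have exponentially many subsequences.

### 1.3 Our Technical Contribution

**1. Sorting occurrences by scale.** We charge each minimal occurrence to the smallest dyadic interval containing it. Each interval is charged fewer than $\ell$ times per episode. At scale $D$, the count is therefore a sum of $T/D$ bounded functions of disjoint blocks, and one letter affects only about $\min(q,D)^{\ell-1}$ episodes. We release this sum in two ways, with errors about $\sqrt{T/(\epsilon D)}$ and $\min(q,D)^{(\ell-1)/2}/\epsilon$. For large alphabets the two errors meet at $D=(\epsilon T)^{1/\ell}$.

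**2. Long blocks.** Treating a block as one record in private multiplicative weights [HR10] would lose a power of $D$, because a block holds $D\log q$ bits. We instead apply the exponential mechanism [MT07] once, to all finite sequences of model updates. The score is a log-likelihood, as in private posterior sampling [WFS15], smoothed so that one letter changes it only logarithmically. A typical sample cannot be improved much by one more update, and this forces every count to be accurate.

Query release that protects single entries of a record was studied earlier in [GKMS23]. For blocks of one letter, Lemma 4 gives, up to logarithms, the square-root rate for linear queries asked for in [NU21]. We recall that rate being proved in [F26] and claim no priority for it.

**3. Short blocks.** Gaussian noise has the right magnitude here, but it gives only approximate privacy. We take the upper envelope of the Gaussian densities of all inputs, each discounted by its distance from the true input. Discounting by distance underlies the inverse sensitivity mechanism [AD20] and, as we recall, the construction in [F26]. We control the mass of the envelope with an inequality of Vitale [V96].

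**4. Lower bounds.** We build a short word in which the greedy match of an episode counts the minus signs among $\ell-1$ entries of a Hadamard matrix. A few episode counts then reveal one Fourier coefficient of a secret bit vector, and the reconstruction attack of [DN03, DY08] applies.

## 2 Notations and Preliminaries

We write $\mathrm{dist}$ for Hamming distance, $\|\cdot\|$ for the Euclidean norm, and $s_I$ for the restriction of $s$ to an interval $I$. A *dyadic interval* has the form $[(i-1)2^h+1,\,i2^h]$. Put $H=\lfloor\log_2T\rfloor+1$. Every prefix $[1,t]$ is the disjoint union of its at most $H$ maximal dyadic intervals. The number of episodes is $Q\le2q^\ell$.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal M(s)\in O]\le e^\epsilon\Pr[\mathcal M(s')\in O]+\delta$ for all neighboring $s,s'$ and all events $O$. Here $\mathcal M(s)$ is the entire sequence of outputs. When $\delta=0$, we call it $\epsilon$-differentially private.

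We use basic composition, the Laplace and Gaussian mechanisms, and two further standard facts.

- *Exponential mechanism.* Suppose nonnegative functions $h_s$ have finite positive mass and satisfy $h_s\le e^{\epsilon/2}h_{s'}$ for all neighbors. Then sampling proportionally to $h_s$ is $\epsilon$-differentially private.
- *Group privacy.* For streams at distance $r$, Definition 1 holds with parameters $(r\epsilon,\,re^{r\epsilon}\delta)$.

**Lemma 1 (Vitale [V96]).** *Let $V\subset\mathbb R^Q$ be finite and nonempty, and let $g$ be a standard Gaussian vector. Then*
$$\mathbb E\max_{v\in V}\exp\big(\langle g,v\rangle-\tfrac12\|v\|^2\big)\le\exp\Big(\mathbb E\max_{v\in V}\langle g,v\rangle\Big).$$

## 3 Proof of Theorem 1

The proof uses two lemmas about words and two lemmas about private sums.

**Lemma 2.** *For all words $u,v$ and every episode $e$,*
$$0\le N_e(uv)-N_e(u)-N_e(v)\le|e|-1.$$

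*Proof.* Whether an interval is a minimal occurrence depends only on its contents. The difference therefore counts the minimal occurrences $[i,j]$ in $uv$ with $i\le|u|<j$.

For such an occurrence, let $h$ be the length of the longest prefix of $e$ that is a subsequence of $u_i\cdots u_{|u|}$. Minimality gives $1\le h\le|e|-1$. It also shows that $j-|u|$ is the length of the shortest prefix of $v$ containing $e_{h+1}\cdots e_{|e|}$ as a subsequence. Thus $h$ determines $j$, and $j$ determines the occurrence. ∎

Let $D$ be a power of two and let $y\in U^D$. If $D=1$, put $c_e(y)=N_e(y)$. Otherwise, split $y=uv$ into halves and put
$$c_e(y)=N_e(uv)-N_e(u)-N_e(v).$$
By Lemma 2, $0\le c_e(y)\le\ell$. By induction, every dyadic interval $J$ satisfies
$$N_e(s_J)=\sum_{I\subseteq J,\ I\text{ dyadic}}c_e(s_I).\tag{1}$$

**Lemma 3.** *Let $w=\min(q,D)$. Changing one letter of $y\in U^D$ changes $c_e(y)$ for at most $8\ell w^{\ell-1}$ episodes $e$.*

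*Proof.* For $D=1$ only two values change. Let $D\ge2$, and let $y'$ arise from $y$ by changing a letter $a$ to $a'$.

Suppose $c_e(y)\ne c_e(y')$. Then $e$ contains $a$ or $a'$, since otherwise the same intervals contain $e$ in both words. Also, one of the two values is nonzero, so $e$ uses only letters of $y$ or only letters of $y'$. Each word has at most $w$ distinct letters. The number of such episodes is at most $4\sum_{k\le\ell}kw^{k-1}\le8\ell w^{\ell-1}$. ∎

The next two lemmas share a setting. The input $x=(x_1,\dots,x_K)$ consists of $K$ blocks in $U^D$, with $KD\le T$. Neighboring inputs differ in one *letter*. We are given $Q$ functions $f_e:U^D\to[0,1]$ and wish to release
$$F_e(x)=\sum_{i=1}^Kf_e(x_i).$$
We write $f$ and $F$ for the corresponding vectors in $\mathbb R^Q$.

**Lemma 4.** *Let $\Gamma=\frac2\epsilon\ln(2qT)\ln(10QT/\beta)$. There is an $\epsilon$-differentially private mechanism whose outputs $A_e$ satisfy, with probability at least $1-\beta$,*
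$$|A_e-F_e(x)|\le4\sqrt{\Gamma F_e(x)}+8\Gamma\qquad\text{for all }e.$$

*Proof.* A *model* is a probability distribution $p$ on $U^D$. Put $\kappa=\ln(2qT)$ and define the score
$$\mathcal L_x(p)=\sum_{i=1}^K\ln\sum_{y\in U^D}p(y)\exp\big(-\kappa\,\mathrm{dist}(x_i,y)\big).$$
The score is finite and at most $0$. Changing one letter of $x$ changes it by at most $\kappa$.

We allow two kinds of updates, neither of which depends on $x$.

- A *tilt* multiplies $p(y)$ by $\exp(\eta f_e(y))$ and renormalizes. There is one tilt for each $e$ and each $\eta=\pm1/j$ with $j\in\{2,\dots,K+2\}$.
- The *blur* replaces $p$ by the law of the following word. Draw $y\sim p$ and, with probability $\tau=1/(K+1)$, overwrite a uniformly random position with a uniformly random letter.

The number of updates is $M=2Q(K+1)+1\le5QT$. For a finite sequence $\omega$ of updates, let $p_\omega$ be the result of applying it to the uniform model. The mechanism samples $\omega$ with probability proportional to
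$$h_x(\omega)=(2M)^{-|\omega|}\exp\Big(\frac{\epsilon}{2\kappa}\mathcal L_x(p_\omega)\Big)$$
and outputs $A_e=K\,\mathbb E_{p_\omega}f_e$. The total weight lies in $(0,2]$, so the mechanism is well defined and $\epsilon$-differentially private.

*The sample is nearly a local optimum.* Call $\omega$ *improvable* if some further update raises the score by more than $\Gamma$. Map each improvable sequence to one such extension. The map is injective, because deleting the last update inverts it. It multiplies the weight by at least $\exp(\epsilon\Gamma/2\kappa)/(2M)\ge1/\beta$. Hence the improvable sequences have total probability at most $\beta$.

Assume from now on that the sample is not improvable, and write $p=p_\omega$. Define distributions
$$\pi_i(y)\propto p(y)\exp\big(-\kappa\,\mathrm{dist}(x_i,y)\big),$$
and put $\rho_i=1-\pi_i(x_i)$.

*The blur.* If $y\ne x_i$, a random overwrite brings $y$ one step closer to $x_i$ with probability at least $1/(Dq)$. Since $e^\kappa/(Dq)\ge2K$, the blur multiplies the $i$-th inner sum of the score by at least
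$$1-\tau+2K\tau\rho_i=(1-\tau)(1+2\rho_i).$$
Now $\ln(1+2\rho)\ge\rho$ on $[0,1]$, and $K\ln(1-\tau)\ge-1$. So the blur gains at least $\sum_i\rho_i-1$, and therefore $\sum_i\rho_i\le\Gamma+1\le2\Gamma$. Putting $G_e=\sum_i\mathbb E_{\pi_i}f_e$, we obtain
$$|G_e-F_e(x)|\le2\Gamma.\tag{2}$$

*The tilts.* The gain of a tilt is
$$\sum_i\ln\mathbb E_{\pi_i}\exp(\eta f_e)-K\ln\mathbb E_p\exp(\eta f_e)\ \ge\ \eta G_e-(\eta+\eta^2)A_e.$$
The first term is bounded by Jensen's inequality. For the second we used $\exp(\eta z)\le1+(\eta+\eta^2)z$, valid for $z\in[0,1]$ and $|\eta|\le1$. Since no tilt gains more than $\Gamma$,
$$|G_e-A_e|\le j\Gamma+A_e/j\qquad(2\le j\le K+2).\tag{3}$$

Write $F_e=F_e(x)$ and $\Delta=|A_e-F_e|$. By (2) and (3),
$$\Delta\le2\Gamma+j\Gamma+(F_e+\Delta)/j.$$
As $j\ge2$, this gives $\Delta\le4\Gamma+2j\Gamma+2F_e/j$. Take $j=\lfloor\sqrt{F_e/\Gamma}\rfloor+2$, which is at most $K+2$. ∎

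**Lemma 5.** *Suppose that changing one letter of a block changes at most $S$ of the values $f_e$. Put*
$$\lambda=\sqrt{2\ln(4QT/\beta)},\qquad\sigma=\frac2\epsilon\Big(\lambda+3\sqrt{S\ln(2qT)}\Big).$$
*There is an $\epsilon$-differentially private mechanism whose output $B\in\mathbb R^Q$ satisfies $\|B-F(x)\|_\infty\le\sigma\lambda$ with probability at least $1-\beta$.*

*Proof.* The mechanism samples $B$ with density proportional to
$$h_x(b)=\max_{x'}\exp\Big(-\frac\epsilon2\,\mathrm{dist}(x,x')-\frac{\|b-F(x')\|^2}{2\sigma^2}\Big),$$
where $x'$ ranges over all inputs. There are finitely many inputs, so the mass is finite. Privacy follows from the triangle inequality for $\mathrm{dist}$.

*A Gaussian width bound.* Let $g$ be a standard Gaussian vector, and let $Z$ be the positive part of
$$\max_{i}\ \max_{y\ne x_i}\frac{\langle g,f(y)-f(x_i)\rangle}{\mathrm{dist}(x_i,y)}.$$
Summing over the blocks gives
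$$\langle g,F(x')-F(x)\rangle\le Z\,\mathrm{dist}(x,x')\qquad\text{for all }x'.\tag{4}$$

Suppose $\mathrm{dist}(x_i,y)=k$. Then $f(y)-f(x_i)$ has at most $kS$ nonzero entries, each in $[-1,1]$, so its *squared* norm is at most $kS$. There are at most $K(Dq)^k\le(qT)^k$ such pairs $(i,y)$. For $z\ge z_0:=\sqrt{2S\ln(2qT)}$, a union bound gives
$$\Pr[Z>z]\le\sum_{k\ge1}\Big(qT\exp\big(-\tfrac{z^2}{2S}\big)\Big)^k\le2qT\exp\big(-\tfrac{z^2}{2S}\big)\le\exp\Big(-\frac{(z-z_0)^2}{2S}\Big).$$
Consequently $\mathbb EZ\le z_0+\sqrt{\pi S/2}\le3\sqrt{S\ln(2qT)}$, and so
$$(\lambda+\mathbb EZ)/\sigma\le\epsilon/2.\tag{5}$$

*Tails of the output.* Write $B=F(x)+\sigma X$ and $v_{x'}=(F(x')-F(x))/\sigma$. Relative to the standard Gaussian law, $X$ has density $\psi/\mathbb E\psi(g)$, where
$$\psi(g)=\max_{x'}\exp\Big(\langle g,v_{x'}\rangle-\tfrac12\|v_{x'}\|^2-\tfrac\epsilon2\,\mathrm{dist}(x,x')\Big)\ge1.$$
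Let $u$ be a coordinate vector or its negative. Shifting the Gaussian gives
$$\mathbb E\exp(\lambda\langle u,X\rangle)\le\mathbb E\big[\psi(g)\exp(\lambda\langle u,g\rangle)\big]=e^{\lambda^2/2}\,\mathbb E\psi(g+\lambda u).$$
Group the inputs $x'$ by their distance $r$ from $x$. In each group, $\langle u,v_{x'}\rangle\le r/\sigma$. Apply Lemma 1 to each group, and then use (4) and (5):
$$\mathbb E\psi(g+\lambda u)\le\sum_{r=0}^{KD}\exp\Big(r\Big(\frac{\lambda+\mathbb EZ}{\sigma}-\frac\epsilon2\Big)\Big)\le2T.$$
By Markov's inequality, $\Pr[\langle u,X\rangle>\lambda]\le2Te^{-\lambda^2/2}=\beta/(2Q)$. A union bound over the $2Q$ choices of $u$ finishes the proof. ∎

*Proof of Theorem 1.* The mechanism makes one *call* for each dyadic interval $J\subseteq[1,T]$ and each power of two $D\le|J|$. The call is made when the last letter of $J$ arrives.

In this call, split $s_J$ into $K=|J|/D$ blocks of length $D$, and put $f_e=c_e/\ell$. Denote the block sum by $F_e^{J,D}$. Run the mechanisms of Lemmas 4 and 5 with parameters
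$$\epsilon_0=\frac{\epsilon}{2H^2},\qquad\beta_0=\frac{\beta}{4TH}.$$
By Lemma 3 we may take $S=8\ell\min(q,D)^{\ell-1}$. Let $\widehat F_e^{J,D}$ be the point of $[B_e-\sigma\lambda,\,B_e+\sigma\lambda]$ closest to $A_e$.

In round $t$, output
$$a_{t,e}=\ell\sum_J\sum_{D\le|J|}\widehat F_e^{J,D},$$
where $J$ ranges over the maximal dyadic intervals of $[1,t]$.

*Privacy.* Each position belongs to at most $H^2$ calls, and each call is $2\epsilon_0$-differentially private. Basic composition gives $\epsilon$-differential privacy.

*Accuracy.* There are at most $2TH$ calls. So with probability at least $1-\beta$, both lemmas succeed in every call. Assume this happens.

The interval around $B_e$ then contains $F_e^{J,D}$. Projecting onto it cannot increase the error of $A_e$, and it leaves an error of at most $2\sigma\lambda$. Thus
$$\big|\widehat F_e^{J,D}-F_e^{J,D}\big|\le\min\Big\{2\sigma\lambda,\ 4\sqrt{\Gamma F_e^{J,D}}+8\Gamma\Big\}.\tag{6}$$
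With our parameters,
$$\Gamma=O(\ell\Lambda^4/\epsilon),\qquad\sigma\lambda=O(\ell\Lambda^3/\epsilon)\cdot\min(q,D)^{(\ell-1)/2}.$$
For $J\subseteq[1,t]$ we have $F_e^{J,D}\le K\le t/D$. By (1) and Lemma 2, also $F_e^{J,D}\le N_e(t)$. The right side of (6) is therefore
$$O(\ell\Lambda^4/\epsilon)\sqrt{1+\min\{q^{\ell-1},\ D^{\ell-1},\ \epsilon t/D,\ \epsilon N_e(t)\}}.$$
For every $D$,
$$\min\{D^{\ell-1},\epsilon t/D\}\le(D^{\ell-1})^{1/\ell}(\epsilon t/D)^{1-1/\ell}=(\epsilon t)^{1-1/\ell}.$$
So the minimum under the square root is at most $\Phi(q,t,N_e(t))$.

The output combines at most $H^2$ calls and multiplies by $\ell$. By (1), its value without noise is $\sum_JN_e(s_J)$. By Lemma 2, this is within $\ell H$ of $N_e(t)$. The theorem follows. ∎

## 4 Proof of Theorem 2

We again estimate the terms of (1). Put $D_0=\sqrt T/\epsilon$. In this section $\widetilde O$ hides powers of $\Lambda$ and $\ln(1/\delta)$.

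*Short blocks.* For each call $(J,D)$ with $D\le D_0$, release the block sums with the Gaussian mechanism at parameters $(\epsilon/2H^2,\delta/H^2)$. By Lemma 3 the $\ell_2$-sensitivity is $O(\sqrt{D_0})$. Together these calls are $(\epsilon/2,\delta)$-differentially private and contribute error $\widetilde O(\sqrt{D_0}/\epsilon)$.

The calls with $D=1$ give the counts of single letters. They also give $N_{aa}=\max(N_a-1,0)$. It remains to treat episodes $ab$ with $a\ne b$ on dyadic intervals longer than $D_0$.

*Long blocks.* Let $I$ be such an interval, and split $s_I=uv$ into halves. Let $\mathrm{last}(a)$ be the last position of $a$ in $u$, or $0$ if there is none. Let $\mathrm{first}(a)$ be its first position in $v$, or $|v|+1$ if there is none.

A minimal occurrence of $ab$ has no $a$ or $b$ in its interior. Hence
$$c_{ab}(s_I)=\mathbf 1[\mathrm{last}(a)>\mathrm{last}(b)]\cdot\mathbf 1[\mathrm{first}(a)>\mathrm{first}(b)].$$

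By [FHU22], the lower-triangular all-ones matrix of order $T+2$ has an explicit factorization $LR$ in which the rows of $L$ and the columns of $R$ have squared norm $O(\log T)$. Its entry $(i+1,j+2)$ is $\mathbf 1[i>j]$. Define
$$P_a=L[\mathrm{last}(a)+1,:]\otimes L[\mathrm{first}(a)+1,:],\qquad P'_a=R[:,\mathrm{last}(a)+2]\otimes R[:,\mathrm{first}(a)+2].$$
These vectors have norm $O(\log T)$, and $c_{ab}(s_I)=\langle P_a,P'_b\rangle$.

When $I$ ends, draw a fresh standard Gaussian vector $g_I$. For each letter $a$, compute $\langle g_I,P_a\rangle$ and $\langle g_I,P'_a\rangle$. Clip both to $[-\zeta,\zeta]$, where $\zeta=C'\Lambda^{3/2}$ for a large constant $C'$. Add independent Laplace noise of scale $16\zeta H/\epsilon$, and call the results $Y_{I,a}$ and $Y'_{I,a}$. We estimate $c_{ab}(s_I)$ by $Y_{I,a}Y'_{I,b}$.

Changing one letter affects at most four clipped numbers per level. The $\ell_1$-sensitivity is at most $8\zeta H$, so this part is $\epsilon/2$-differentially private.

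With probability at least $1-\beta/3$ no number is clipped, so it suffices to analyze the unclipped products. They are unbiased and independent across intervals. For $p\ge2$, each has $L^p$ norm $O(p^2\zeta^2H^2/\epsilon^2)$. There are at most $2T/D_0$ long intervals.

The Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of a sum of $n$ independent centered variables by $O(\sqrt{pn})$ times their largest $L^p$ norm. Take $p=\Theta(\Lambda)$, apply Markov's inequality, and take a union bound over the at most $q^2T$ outputs. The long blocks then contribute error $\widetilde O(\sqrt{T/D_0}/\epsilon^2)$.

Both contributions are $\widetilde O(T^{1/4}\epsilon^{-3/2})$. All vectors have polynomial dimension, which gives the running time. ∎

## 5 Applications in Continual Release

Both results below use the calls made in Section 3, so they need no additional privacy budget.

### 5.1 Frequent episodes

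In episode mining, a small relative error is usually acceptable. Allowing it removes the exponential dependence on $\ell$.

**Corollary 1.** *With probability at least $1-\beta$, the mechanism of Theorem 1 satisfies, for all $t$, all $e$ and all $\eta\in(0,1]$,*
$$|a_{t,e}-N_e(t)|\le\eta N_e(t)+O\Big(\frac{\ell^2\Lambda^6}{\eta\epsilon}\Big).$$

*Proof.* By (6), each call has error at most $\eta F_e^{J,D}+12\Gamma/\eta$. The at most $H^2$ calls used in round $t$ satisfy $\ell\sum F_e^{J,D}\le N_e(t)$. Sum the errors, multiply by $\ell$, and add the boundary term $\ell H$. ∎

In particular, episodes with count at least $2N$ can be separated from those with count at most $N$ in every round, once $N$ is a large enough multiple of $\ell^2\Lambda^6/\epsilon$. The bound of [FHU22] gives this only when $N$ exceeds about $q^{(\ell-1)/2}/\epsilon$.

### 5.2 Sliding windows

**Corollary 2.** *With probability at least $1-\beta$, for every interval $I\subseteq[1,T]$ and every episode $e$, the calls completed by the end of $I$ determine $N_e(s_I)$ up to error*
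$$O(\ell^2\Lambda^6/\epsilon)\sqrt{1+\Phi(q,|I|,N_e(s_I))}.$$

*Proof.* Partition $I$ into at most $2H$ dyadic intervals. Repeat the accuracy argument of Theorem 1 with $I$ in place of $[1,t]$. ∎

## 6 Lower bounds

We first isolate the reconstruction step. Throughout this section $\epsilon\le1/2$ and $\delta\le\epsilon/40$. Put
$$k=\ell-1,\qquad r=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon).$$
Let $m$ be a power of two and let $W\in\{\pm1\}^{m\times m}$ be a Hadamard matrix. For $i,y\in[m]^k$, put
$$\chi(i,y)=\prod_{j=1}^kW[i_j,y_j].$$

**Lemma 6 (after [DN03, DY08]).** *Let $\mathcal I\subseteq[m]^k$ have size $n\ge1$. Suppose each $x\in\{0,1\}^{\mathcal I}$ is encoded as a stream so that flipping a bit changes at most $r$ letters. Suppose also that, for every $x$, an $(\epsilon,\delta)$-differentially private mechanism estimates all the sums $b_y=\sum_{i\in\mathcal I}x_i\chi(i,y)$ within $E$ with probability at least $2/3$. Then $E>\sqrt n/12$.*

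*Proof.* Given estimates $\widetilde b_y$, put $\widetilde x_i=m^{-k}\sum_y\chi(i,y)\widetilde b_y$. The vectors $m^{-k/2}\chi(i,\cdot)$ are orthonormal. When the mechanism succeeds, Bessel's inequality gives $\sum_{i\in\mathcal I}(\widetilde x_i-x_i)^2\le E^2$, so rounding $\widetilde x$ gets at most $4E^2$ bits wrong. The expected fraction of wrong bits is thus at most $1/3+4E^2/n$.

By group privacy, the rounded vector is $(1/2,\,0.021)$-differentially private with respect to one bit of $x$. For uniformly random $x$, each bit is therefore wrong with probability at least
$$\frac{1-0.021}{1+e^{1/2}}>\frac13+\frac1{36}.$$
Hence $4E^2/n>1/36$. ∎

*Proof of Theorem 3.* Put $n=\lfloor\mu\rfloor\ge\mu/2$. Let $m$ be the least power of two with $m^k\ge n$, so that $m\le2n^{1/k}$. The definition of $\mu$ gives
$$2\ell m\le q,\qquad nm\ell^2\le\epsilon T,\qquad n\le\epsilon N.\tag{7}$$
Fix a set $\mathcal I\subseteq[m]^k$ of size $n$.

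*Letters and episodes.* We use two special letters $a$ and $\bot$, together with the following letters, each carrying a *label* $y\in[m]$:

- letters $(j,y)$ of *type* $j$, for $1\le j<k$;
- letters $(k,y,\theta)$ of *type* $k$, for $\theta\in\{0,\dots,k\}$.

There are $2km+2\le q$ letters in all. For $y\in[m]^k$ and $0\le\theta\le k$, consider the episode $e_{y,\theta}=a\,v_{y,\theta}$, where
$$v_{y,\theta}=(1,y_1)\cdots(k-1,y_{k-1})(k,y_k,\theta).$$

*A word that counts signs.* Fix $i\in\mathcal I$. Let $X_j^+$ list the letters of type $j$ whose label $y$ has $W[i_j,y]=1$, and let $X_j^-$ list the other letters of type $j$. Define the *periods*
$$w_0=X_1^+\cdots X_k^+,\qquad w_h=X_k^-\cdots X_1^-\,X_1^+\cdots X_k^+\quad(1\le h\le k).$$
From $w_h$ delete the letters $(k,y,\theta)$ with $\theta<h$. Put $u_i=w_0w_1\cdots w_k$.

Let $\nu(i,y)$ be the number of indices $j$ with $W[i_j,y_j]=-1$. We claim that
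$$v_{y,\theta}\preceq u_i\iff\nu(i,y)\le\theta.\tag{8}$$
First ignore the deletions and match greedily. The first letter is found in $w_0$ if its sign is plus, and in $w_1$ otherwise. Within a period, $X_j^+$ follows all letters of type $j-1$, while $X_j^-$ precedes all of them. So a plus sign keeps the match in its current period, and a minus sign moves it to the next. The last letter is first available in period $\nu(i,y)$. A copy in that period or a later one survives the deletions exactly when $\nu(i,y)\le\theta$. This proves (8).

*The stream.* Let $z$ list every typed letter once, in order of increasing type. For a secret bit $x_i$, let $\xi_i=a$ if $x_i=1$, and $\xi_i=\bot$ otherwise. Form the gadget
$$\xi_i\ u_i\ a\ z.$$
Its length is at most $2+2km(k+2)\le2m\ell^2$. Concatenate $r$ copies of the gadget for each $i\in\mathcal I$. By (7) the result has length at most $T$, and we pad it with $\bot$. Flipping a bit changes $r$ letters.

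Every minimal occurrence of $e_{y,\theta}$ starts at an $a$ and ends where the greedy match from that $a$ ends. The match from the fixed $a$ of a gadget ends at the unique copy of $(k,y_k,\theta)$ in $z$. It contains no other $a$, so it is minimal.

Now suppose $\xi_i=a$. If $v_{y,\theta}\preceq u_i$, the match from $\xi_i$ ends before the next $a$ and is minimal. Otherwise it ends at that same copy of $(k,y_k,\theta)$ in $z$, so it contains the occurrence just found and is not minimal. By (8),
$$N_{e_{y,\theta}}(T)=r\Big(n+\sum_{i\in\mathcal I}x_i\,\mathbf 1[\nu(i,y)\le\theta]\Big).\tag{9}$$
These counts are at most $2rn\le N$, so the accuracy guarantee covers all of them.

*Reconstruction.* Put $\gamma_\theta=2(-1)^\theta$ for $\theta<k$, and $\gamma_k=(-1)^k$. Then
$$\chi(i,y)=(-1)^{\nu(i,y)}=\sum_{\theta=0}^k\gamma_\theta\,\mathbf 1[\nu(i,y)\le\theta],\qquad\sum_\theta|\gamma_\theta|\le2\ell.$$
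By (9), error $\alpha$ on the counts gives error $E=2\ell\alpha/r$ on all the sums $b_y$. Lemma 6 yields
$$\alpha>\frac{r\sqrt n}{24\ell}\ge\frac{\sqrt\mu}{136\,\ell\,\epsilon}.\qquad∎$$

This construction gives each position of the episode its own letters. On long streams the letters can be reused.

**Proposition 1.** *Let $q\ge8$ and $T\ge\ell q^\ell/\epsilon$. Suppose an $(\epsilon,\delta)$-differentially private mechanism has, on every stream, error at most $\alpha$ on all episodes with probability at least $2/3$. Then*
$$\alpha\ge\frac{(q/64)^{(\ell-1)/2}}{48\,\epsilon}.$$

*Proof.* Choose a power of two $m$ with $q/16<m\le q/8$, and let $\mathcal I=[m]^k$. Besides $a$ and $\bot$, use three disjoint copies of $[m]\times\{\pm1\}$ as letters. Positions $j<k$ alternate between the first two copies, and position $k$ uses the third.

Let $u_i$ consist of $k$ segments, where segment $j$ lists the letters $(y,W[i_j,y])$ of the copy for position $j$. Let $z$ consist of $k$ segments listing the full copies. Build the stream from gadgets as before. Its length is at most $3r\ell m^\ell\le T$.

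Consider $v=(y_1,\sigma_1)\cdots(y_k,\sigma_k)$, with each letter taken from the copy for its position. Consecutive letters of $v$ cannot be matched in the same segment. So $v\preceq u_i$ exactly when $\sigma_j=W[i_j,y_j]$ for all $j$. Also $v\preceq z$, and the last letter of $v$ occurs only once in $z$. The argument for (9) gives
$$N_{av}(T)=r\Big(m^k+\sum_ix_i\,\mathbf 1[v\preceq u_i]\Big).$$
Sum these counts over the $2^k$ sign patterns, with coefficients $\prod_j\sigma_j$. The result is $rb_y$. Lemma 6 with $E=2^k\alpha/r$ gives $\alpha>r(m/4)^{k/2}/12$, which implies the claim. ∎

## 7 Conclusion

We asked how the error of private episode counting depends on the alphabet. For fixed $\ell$, and up to logarithmic factors, the answer has three parts.

(1) The worst-case error grows like $q^{(\ell-1)/2}/\epsilon$ until $q$ reaches $(\epsilon T)^{1/\ell}$, and then it stops growing.

(2) An episode with count $N\ge1/\epsilon$ never needs error above $\sqrt{N/\epsilon}$. This bound is tight whenever it is below the worst-case error.

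(3) The rate is the same under pure and approximate differential privacy, and for continual and one-time release.

Two matters remain open. The first is whether the rate can be reached in time $\mathrm{poly}(q^\ell,T)$ for $\ell\ge3$. The second is the exact power of the logarithm. We did not optimize it, and for small alphabets the approximately private bound of [FHU22] has fewer logarithmic factors than Theorem 1.

## References

- [AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
- [BBGS24] G. Bernardini, P. Bille, I. L. Gørtz and T. A. Steiner. Differentially private substring and document counting with near-optimal error. arXiv:2412.13813.
- [BDL26] K. Bairaktari, M. E. Dahl and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- [CSS11] T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
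- [DN03] I. Dinur and K. Nissim. Revealing information while preserving privacy. PODS 2003.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DRV10] C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [DY08] C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
- [F26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026. Cited from memory, for attribution only.
- [FHU22] H. Fichtenberger, M. Henzinger and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation using completely bounded norms. arXiv:2202.11205.
- [GHW26] P. Guo, R. Holland and H. Wu. Fast and optimal differentially private frequent-substring mining. arXiv:2603.09166.
- [GKMS23] B. Ghazi, R. Kumar, P. Manurangsi and T. Steinke. Algorithms with more granular differential privacy guarantees. ITCS 2023.
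- [HL26] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [HR10] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [MTV97] H. Mannila, H. Toivonen and A. I. Verkamo. Discovery of frequent episodes in event sequences. Data Mining and Knowledge Discovery, 1997.
- [NU21] A. Nikolov and J. Ullman. Open problem: Optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.
- [V96] R. A. Vitale. The Wills functional and Gaussian processes. Annals of Probability 24, 1996.
- [WFS15] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML 2015.
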